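# One Limit, Two Test Functions: A Short Proof That Canonical Orientation Normalization Is Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-pose decompositions measure poses against an arbitrary canonical. The RECON method of Urbano, Romero, Zimmer and Pokutta removes this offset by right-translating the observed poses by the inverse of their empirical Fréchet mean. Their main theorem says that the result converges in Wasserstein distance to the true pose distribution. We give a three-paragraph proof, in which a single limit of sample averages is evaluated at two test functions. It needs (i) no convexity or Lipschitz estimate for Fréchet means, (ii) no consistency theorem for them and (iii) no intermediate population distributions. The convergence obtained is almost sure, joint in the noise level and the sample size, and uniform over the noise. The argument also covers the Tukey-Fréchet mean.

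## 1 Introduction

An invariant-equivariant autoencoder (IE-AE) assigns to each input a pose in a group $\mathcal G$ (Winter et al., 2022). Within a class, these poses differ from the true ones by noise and by an unknown right translation. Urbano et al. (2025) estimate the translation by a Fréchet mean and undo it. Their Proposition 3.1 states that this recovers the pose distribution as the noise vanishes and the sample grows.

Their proof treats the errors one at a time. It couples the noisy and noise-free population laws and bounds their Wasserstein distance. It transfers this bound to the means using convexity and Lipschitz continuity, citing Karcher (1977) and Afsari (2011). It then applies a consistency theorem for sample means (Aveni & Mukherjee, 2024), and finally the continuous mapping theorem. The Lipschitz step is invoked inside small geodesic balls, a restriction that the statement does not make.

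We observe that the errors need not be separated. The Fréchet objective and the integrals of the normalized distribution are both sample averages of a continuous function of the estimated offset and the observed pose. One application of uniform continuity gives the limit of every such average.

**Contributions**

1. We give a short, self-contained proof of the theorem (Proposition 3.1), for compact and non-compact groups and with no concentration assumption.
2. We obtain a guarantee for Tukey-Fréchet normalization from the same argument (Proposition 3.2).
3. We show by example that two conventions of the original setting, right invariance and uniqueness of the mean, cannot be dropped (Sec. 5).

## 2 Preliminaries

**Pose component.** Let $(\mathcal X,d_{\mathcal X})$ be a compact domain in a space on which a Lie group $\mathcal G$ acts by $\rho$. An IE-AE consists of an invariant encoder, a decoder and a pose map $\psi:\mathcal X\to\mathcal G$. We use only that $\psi$ is continuous and equivariant:

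$$\psi(\rho(g)s)=g\,\psi(s)\qquad\text{whenever } s,\ \rho(g)s\in\mathcal X .$$

**Distances.** As in the proof of Urbano et al., $d$ is a right-invariant Riemannian distance on $\mathcal G$, so $d(yh,gh)=d(y,g)$. Its closed balls are compact (Appendix A). Any other right-invariant metric that induces the topology and has compact closed balls works equally well, such as the Frobenius distance on $SO(n)$. For $1\le p<\infty$, the Wasserstein distance is

$$W_p(\alpha,\beta)=\inf_\pi\Big(\int d(g,h)^p\,d\pi(g,h)\Big)^{1/p},$$

where $\pi$ ranges over the couplings of $\alpha$ and $\beta$.

**Two textbook facts.** Let $K$ be a compact metric space.

- **(F1)** If $g_1,g_2,\dots$ are i.i.d. with law $\mu$ on $K$, then almost surely $\frac1N\sum_{i\le N}\varphi(g_i)\to\int\varphi\,d\mu$ for all $\varphi\in C(K)$ simultaneously (Varadarajan, 1958).
- **(F2)** If probability measures on $K$ satisfy $\int\varphi\,d\alpha_n\to\int\varphi\,d\beta$ for all $\varphi\in C(K)$, then $W_p(\alpha_n,\beta)\to0$ for all $1\le p<\infty$ (Villani, 2009, Theorem 6.9).

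Neither fact involves groups or Fréchet means. Their short proofs are recalled in Appendix A.

## 3 Method

### 3.1 Problem statement

We work in the model of Urbano et al., fixing one class and omitting its subscript $[x]$.

**Modeling the sample.** The class has a reference pose $\gamma\in\mathcal X$ and a pose distribution $\mu$ on $\mathcal G$. The observations are $s_i=\rho(g_i)\gamma+\varepsilon_i$, with $g_i\sim\mu$ i.i.d. and $\|\varepsilon_i\|<\varepsilon'$. Both $s_i$ and $\rho(g_i)\gamma$ lie in $\mathcal X$. The only property of the noise that we need is

$$d_{\mathcal X}\big(s_i,\rho(g_i)\gamma\big)\le\varepsilon',\qquad i=1,\dots,N. \tag{1}$$

**Centering.** The hypothesis $\mathcal F(\mu)=e$ means, as in the original definition, that the identity $e$ is the unique minimizer of $y\mapsto\int d(y,g)^2\,d\mu(g)$.

**Normalization.** RECON computes

$$\hat\Gamma\in\operatorname*{argmin}_{y\in\mathcal G}\sum_{i=1}^N d\big(y,\psi(s_i)\big)^2,\qquad \hat\mu=\frac1N\sum_{i=1}^N\delta_{\psi(s_i)\hat\Gamma^{-1}}. \tag{2}$$

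A minimizer exists because closed balls are compact. Ties may be broken in any way.

### 3.2 Recovering the pose distribution via a single limit

The following is the theorem of Urbano et al., with the mode of convergence made explicit. The complete proof is in Appendix B.

**Proposition 3.1 (Consistency of the normalization).** *Let $\mathcal X$ be compact, let $\mathcal G$ be a Lie group, let $\psi$ be continuous and equivariant, and suppose $\mathcal F(\mu)=e$. For almost every sequence $g_1,g_2,\dots$ and every $1\le p<\infty$,*

$$W_p(\hat\mu,\mu)\to0\qquad\text{as }(\varepsilon',N)\to(0,\infty),$$

*uniformly over all samples satisfying (1) and all choices of $\hat\Gamma$ in (2).*

No relation between $\varepsilon'$ and $N$ is required, so the limits may also be taken in either order. Convergence in probability under the random noise model follows.

**Interpretation.** The output $\hat\mu$ does not depend on the canonical, so we may analyze it in the frame where the true offset is $e$. The estimates $\hat\Gamma$ stay in a compact ball. Along any sequence with $\hat\Gamma\to a$, every continuous $f$ satisfies

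$$\frac1N\sum_{i=1}^N f\big(\hat\Gamma,\psi(s_i)\big)\longrightarrow\int f(a,g)\,d\mu(g).$$

The choice $f(y,g)=d(y,g)^2-d(e,g)^2$ shows that $a=e$. The choice $f(y,g)=\varphi(gy^{-1})$ then shows that $\hat\mu\to\mu$.

### 3.3 Extension to the robust mean

For multimodal data, Urbano et al. replace the squared distance by the Tukey biweight loss with threshold $c>0$,

$$m(u)=\frac{c^2}{6}\Big(1-\max\{0,\,1-u^2/c^2\}^3\Big).$$

Their theorem does not cover this variant, but our argument does (Appendix C). Write $\mu h$ for the law of $gh$ when $g\sim\mu$.

**Proposition 3.2 (Tukey-Fréchet normalization).** *Keep the hypotheses of Proposition 3.1 other than $\mathcal F(\mu)=e$. Let $M$ be the set of minimizers of $y\mapsto\int m(d(y,g))\,d\mu(g)$, and define $\hat\mu$ using any minimizer $\hat\Gamma$ of $y\mapsto\sum_i m(d(y,\psi(s_i)))$. Then, in the sense of Proposition 3.1,*

$$\inf_{a\in M}W_p(\hat\mu,\mu a^{-1})\to0 .$$

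*In particular, $W_p(\hat\mu,\mu)\to0$ if $\mu a=\mu$ for all $a\in M$, for example if $M=\{e\}$.*

## 4 Related work

**Canonical orientation normalization.** The model, both estimators and the theorem are due to Urbano et al. (2025). We keep two ideas from their proof: equivariance turns the canonical into a right translation, and uniform continuity controls the noise. We know of no other proof of their proposition.

**Consistency of Fréchet means.** Strong laws go back to Ziezold (1977) and Sverdrup-Thygeson (1981). Schötz (2020) and Aveni & Mukherjee (2024) treat general losses. Evans & Jaffe (2020) and Jaffe (2024) prove that Fréchet means depend continuously on the measure, in much more general spaces. One could assemble a proof of Proposition 3.1 from their results in three stages: show that the noisy empirical measures converge, import continuity of the mean, and pass to the limit in the translation. In our proof a single limit does all three jobs, and no theorem about means is imported.

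**Compactness arguments for estimators.** Extracting a convergent subsequence of minimizers and identifying its limit is classical. It is the direct method that Jaffe (2024) identifies behind most strong laws for Fréchet means. Evaluating a sample average at a converging estimator is also standard (Newey & McFadden, 1994). We claim neither device as new. Our contribution is to arrange them so that one use proves the whole theorem.

## 5 Examples

In the circle examples, $\mathcal X=\mathcal G=\mathbb R/2\pi\mathbb Z$, $\gamma=0$, and there is no noise. Every map $\psi(s)=s+h$ is the pose map of an IE-AE whose decoder always outputs $-h$.

**Distributions with full support.** On a compact connected group with Haar probability measure $\lambda$, let $\mu=(1-t)\lambda+t\delta_e$ with $0<t<1$. By right invariance, $\lambda$ contributes a constant to the Fréchet objective, so $\mathcal F(\mu)=e$. Proposition 3.1 applies, although no small ball carries $\mu$.

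**Right invariance is needed.** Let $\mu=\frac12(\delta_{-\pi/8}+\delta_{\pi/8})$ and $\psi(s)=s+\pi/2$. Choose a diffeomorphism $T$ of the circle that moves $\pi/2$ and is the identity outside $(3\pi/8,5\pi/8)$. Let $d(u,v)$ be the arc distance between $Tu$ and $Tv$. This distance is Riemannian, and $\mathcal F(\mu)=0$. However, $\hat\Gamma\to T^{-1}(\pi/2)$. Thus $\hat\mu$ tends to $\mu$ rotated by a nonzero angle smaller than $\pi/8$, which is not $\mu$.

**Uniqueness is needed.** Take the arc distance, $\psi(s)=s$ and $\mu=\frac23\delta_{-\pi/3}+\frac13\delta_{2\pi/3}$. A point at distance $u$ from $-\pi/3$ has cost $\frac23u^2+\frac13(\pi-u)^2$, so both $0$ and $-2\pi/3$ are minimizers. If $q$ is the sample frequency of the lighter atom, then $\hat\Gamma=-\pi/3-q\pi$ is an empirical minimizer. With this choice, $\hat\mu$ tends to $\mu$ rotated by $2\pi/3$, which is not $\mu$.

**Two opposite modes.** Take the arc distance, $\mu=\frac12(\delta_0+\delta_\pi)$ and $c\le\pi/2$. Then $M=\{0,\pi\}$, and both elements preserve $\mu$. By Proposition 3.2, robust normalization recovers $\mu$ even if $\hat\Gamma$ keeps switching between the modes.

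## 6 Limitations and future work

We derived the consistency of canonical orientation normalization from compactness, uniqueness of the mean and the law of large numbers.

**Limitations.** Like the original statement, ours gives no rate. Rates need further hypotheses, since sample Fréchet means can converge arbitrarily slowly even on the circle (Hotz & Huckemann, 2015). Also like the original, it concerns global minimizers and samples from a single class. Accounting for the nearest-neighbor approximation of classes used in practice is a natural next step.

## References

- B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139, 2011.
- A. Aveni and S. Mukherjee. Uniform consistency of generalized Fréchet means. arXiv:2408.07534, 2024. Later version with M. Bladt.
- S. N. Evans and A. Q. Jaffe. Limit theorems for Fréchet mean sets. arXiv:2012.12859, 2020.
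- T. Hotz and S. Huckemann. Intrinsic means on the circle: uniqueness, locus and asymptotics. *Ann. Inst. Statist. Math.* 67, 2015.
- A. Q. Jaffe. Fréchet means in infinite dimensions. arXiv:2410.17214, 2024.
- H. Karcher. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.* 30, 1977.
- W. K. Newey and D. McFadden. Large sample estimation and hypothesis testing. *Handbook of Econometrics* IV, Ch. 36, 1994.
- C. Schötz. Strong laws of large numbers for generalizations of Fréchet mean sets. arXiv:2012.12762, 2020.
- H. Sverdrup-Thygeson. Strong law of large numbers for measures of central tendency and dispersion of random variables in compact metric spaces. *Ann. Statist.* 9, 1981.
- A. Urbano, D. W. Romero, M. Zimmer and S. Pokutta. RECON: Robust symmetry discovery via Explicit Canonical Orientation Normalization. arXiv:2505.13289, 2025.
- V. S. Varadarajan. On the convergence of sample probability distributions. *Sankhyā* 19, 1958.
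- C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
- R. Winter, M. Bertolini, T. Le, F. Noé and D.-A. Clevert. Unsupervised learning of group invariant and equivariant representations. *NeurIPS*, 2022.
- H. Ziezold. On expected figures and a strong law of large numbers for random elements in quasi-metric spaces. *Trans. Seventh Prague Conference*, 1977.

## A Background

This appendix contains only standard material.

**Compact balls.** A connected Lie group with a right-invariant Riemannian metric is homogeneous, hence complete. By the Hopf–Rinow theorem, its closed bounded sets are compact.

**Disconnected groups.** If different components are at infinite distance, the statement reduces to the connected case. The finite Fréchet cost at $e$ puts $\mu$ on the identity component $\mathcal G_0$. The noise-free points then lie in $\psi^{-1}(\mathcal G_0\psi(\gamma))$. This set is open and closed in the compact space $\mathcal X$, so it contains all samples once $\varepsilon'$ is small, and we may use it in place of $\mathcal X$.

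**Proof of (F1).** Apply the scalar strong law to a countable dense subset of $C(K)$. The convergence extends to all $\varphi$, because averages and integrals are 1-Lipschitz in the supremum norm.

**Proof of (F2).** Given $r>0$, take a finite continuous partition of unity $(\varphi_j)$ whose supports have diameter at most $r$. Put $a_j=\int\varphi_j\,d\alpha_n$ and $b_j=\int\varphi_j\,d\beta$. For each $j$, match mass $\min(a_j,b_j)$ of $\varphi_j\alpha_n$ with the same mass of $\varphi_j\beta$, and couple what remains arbitrarily. Then

$$W_p(\alpha_n,\beta)^p\le r^p+\operatorname{diam}(K)^p\sum_j|a_j-b_j| .$$

Let $n\to\infty$ and then $r\to0$.

## B Proofs

**Proposition 3.1 (restated).** *Suppose $\mathcal F(\mu)=e$. Almost surely, for every $1\le p<\infty$, we have $W_p(\hat\mu,\mu)\to0$ as $(\varepsilon',N)\to(0,\infty)$, uniformly over the samples in (1) and the minimizers in (2).*

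*Proof.* Replace $\psi$ by $\psi(\cdot)h$, where $h=\psi(\gamma)^{-1}$. By right invariance this replaces $\hat\Gamma$ by $\hat\Gamma h$ and leaves $\hat\mu$ unchanged. By equivariance, we now have $\psi(\rho(g_i)\gamma)=g_i$. Let $R=\max_{s\in\mathcal X}d(e,\psi(s))$, and let $B$ be the compact ball of radius $2R$ about $e$. It contains $\psi(\mathcal X)$, and so it carries $\mu$. Since $\hat\Gamma$ is a minimizer,

$$\frac1N\sum_{i=1}^N d\big(\hat\Gamma,\psi(s_i)\big)^2\le\frac1N\sum_{i=1}^N d\big(e,\psi(s_i)\big)^2\le R^2. \tag{3}$$

Hence $\hat\Gamma$ is within $R$ of some $\psi(s_i)$, and $\hat\Gamma\in B$.

Fix $g_1,g_2,\dots$ for which (F1) holds on $B$. If the claim fails, there are a $p$ and a sequence of samples and minimizers, with $\varepsilon'\to0$ and $N\to\infty$, along which $W_p(\hat\mu,\mu)$ stays bounded away from $0$. Passing to a subsequence, we may assume $\hat\Gamma\to a\in B$. Let $f\in C(B\times B)$. The map $(y,s)\mapsto f(y,\psi(s))$ is uniformly continuous on the compact space $B\times\mathcal X$. By (1), each point $(\hat\Gamma,s_i)$ is within $d(\hat\Gamma,a)+\varepsilon'$ of $(a,\rho(g_i)\gamma)$. Together with (F1), this gives

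$$\frac1N\sum_{i=1}^N f\big(\hat\Gamma,\psi(s_i)\big)=\frac1N\sum_{i=1}^N f(a,g_i)+o(1)\longrightarrow\int f(a,g)\,d\mu(g). \tag{4}$$

First take $f(y,g)=d(y,g)^2-d(e,g)^2$. By (3), the left side of (4) is nonpositive, so $\int d(a,g)^2\,d\mu\le\int d(e,g)^2\,d\mu$. Since $e$ is the unique minimizer, $a=e$. Next take $f(y,g)=\varphi(gy^{-1})$, where $\varphi$ is any continuous function on the compact set $K=\{gy^{-1}:g,y\in B\}$, which carries both $\hat\mu$ and $\mu$. Now (4) reads $\int\varphi\,d\hat\mu\to\int\varphi\,d\mu$. By (F2), $W_p(\hat\mu,\mu)\to0$, a contradiction. $\square$

## C Robust mean extension

*Proof of Proposition 3.2.* The reduction to $\psi(\rho(g_i)\gamma)=g_i$ and the definition of $R$ are as in Appendix B. If $y$ is farther than $c$ from every $\psi(s_i)$, then every term of the empirical objective takes its maximum value $c^2/6$, and the candidate $\psi(s_1)$ does strictly better. Minimizers therefore exist, and they lie in the compact set $B$ of points within distance $c$ of $\psi(\mathcal X)$.

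Suppose the claim fails along some sequence, and pass to a subsequence with $\hat\Gamma\to a\in B$. The derivation of (4) did not involve the loss, so (4) still holds. For each $z\in\mathcal G$, the function $f(y,g)=m(d(y,g))-m(d(z,g))$ makes its left side nonpositive. Hence $a\in M$. Taking $f(y,g)=\varphi(gy^{-1})$ and applying (F2) gives $W_p(\hat\mu,\mu a^{-1})\to0$, a contradiction. $\square$
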